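# Sharp Lower Bounds for the Cost of Impulse Control of a Simple Reparable System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the cost can be made in the impulse control problem of Hu, Lai, Xu and Zheng for a reparable system that starts in its good state. Both the $N$ impulse times and the replacement profiles are free. For arbitrary nonnegative control weights, we find the optimal cost up to constant factors. For a fixed common weight $\beta>0$ and a repair rate bounded near zero, we show that, as $N\to\infty$, it equals
$$\frac32T\Big(\frac{2\lambda\beta T}{N}\Big)^{2/3}+(1+o(1))\frac{\beta T}{1296}\frac{\log^3N}{N},$$
where $\lambda$ is the failure rate and $T$ is the final time. Neither term depends on the repair rate. Equally spaced impulses attain the first term but double the second. An example with $\beta$ of order $N^{-2}$ shows that equal spacing can fail to be optimal even to leading order.

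## 1. Introduction

A reparable device alternates between operation and repair, and maintenance is meant to shorten the second phase at an acceptable expense. When the repair time has a general distribution, the device is usually modelled by a transport equation coupled to an integro-differential equation. We study the two-state version of Chung's model [4]:
$$\frac{dp_0}{dt}=-\lambda p_0(t)+\int_0^l\mu(x)p_1(x,t)\,dx,\qquad \frac{\partial p_1}{\partial t}+\frac{\partial p_1}{\partial x}=-\mu(x)p_1,$$
with boundary and initial conditions
$$p_1(0,t)=\lambda p_0(t),\qquad p_0(0)=1,\qquad p_1(x,0)=0.$$
Here $p_0$ is the probability of the good state, and $p_1$ is the density of the failed state with respect to the elapsed repair time $x\in[0,l]$, $l<\infty$. The probability of failure is $\hat p(t)=\int_0^lp_1(x,t)\,dx$. The failure rate $\lambda>0$ is constant. The repair rate $\mu\ge0$ is integrable on $[0,l']$ for each $l'<l$, but not on $[0,l]$.

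Xu, Yu and Zhu [12] proved well-posedness and asymptotic stability for unbounded repair times, and Hu, Xu, Yu and Zhu [9] proved exponential convergence. Hu [5] treated a finite maximal repair time. Distributed controls were considered by Hu and Khong [6]. The repair rate itself was optimized by Boardman, Hu and Mishra [3] and by Hu and Liu [8]. More recently, Adu and Hu [1, 2] obtained bilinear controllability results.

The closest work is that of Hu, Lai, Xu and Zheng [7]. At given times $t_1<\dots<t_N$, they replace a fraction $b_i(x)\in[0,1]$ of the failed devices:
$$p_1(x,t_i^+)=(1-b_i(x))p_1(x,t_i),\qquad p_0(t_i^+)=p_0(t_i)+\int_0^lb_i(x)p_1(x,t_i)\,dx. \tag{1}$$
Their cost functional, with weights $\beta_i\ge0$, is
$$J=\frac12\int_0^T\hat p(t)^2dt+\frac12\sum_{i=1}^N\beta_i\int_0^lb_i(x)^2dx+\frac12\hat p(T)^2. \tag{2}$$
They study existence of a minimizer among equicontinuous controls, and first-order optimality conditions. They do not estimate the optimal value, and we know of no such estimate in later work.

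Our aim is to find the limit of what this design can achieve, even when the impulse times are optimized and all measurable controls are allowed. For linear regulators with cheap controls, the analogous question goes back to Kwakernaak and Sivan [10]. Let $V$ be the infimum of $J$. For equal weights $\beta_i=\beta$, our results are as follows.

1. For all $N$ and $\beta\ge0$, $V$ is comparable to $\min\{1,\,N^{-2}+(\beta/N)^{2/3}\}$.
2. If $\beta/N\to0$ and $\beta N^2\to\infty$, then $V\sim\frac32T(2\lambda\beta T/N)^{2/3}$. Every asymptotically optimal policy has equidistributed impulse times, and its rescaled failure density tends to $\lambda(1+\xi)^{-2}$.
3. If $\beta>0$ is fixed and $\mu$ is bounded near $0$, the next term is $\beta T\log^3N/(1296N)$. For equally spaced impulses it is twice as large.
4. If $\beta=(8\lambda T/N)^2$ and $N$ is a large multiple of $4$, equal spacing loses a fixed percentage of the optimal cost.

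The first three results are proved for unequal weights as well. The basic tools are standard: integration along characteristics, as for age-structured populations [11], and weak duality. The work lies in choosing multipliers that are sharp for every schedule, and in handling the nonconvexity of the problem.

In Section 2 we formulate the problem and find the order of $V$. Section 3 contains the main lower bound. In Section 4 we construct policies that match it, and in Section 5 we give the example.

## 2. Impulse Control Design

Throughout, $\lambda,\mu,l,T$ are fixed, and constants may depend on them. A *policy* consists of times $0\le t_1<\dots<t_N\le T$ and measurable functions $b_i:[0,l]\to[0,1]$. As in [7], the state is left continuous, so an impulse at $T$ has no effect. For given weights, $V$ is the infimum of (2) over all policies.

Between impulses, the state evolves in $\mathbb R\times L^1[0,l]$ under a positive semigroup that preserves $p_0+\hat p$ [5, 7, 12]. The jump (1) also preserves positivity and this sum. Hence $p_0=1-\hat p\in[0,1]$.

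Let $G(x)=\exp(-\int_0^x\mu)$ for $x<l$, and let $G=b_i=0$ beyond $l$. For a device that fails at time $s$, define
$$y_s(x)=\prod_{s<t_i<s+x}\big(1-b_i(t_i-s)\big),\qquad E_s=\frac12\sum_{t_i>s}\beta_ib_i(t_i-s)^2 .$$
Integration along characteristics gives $p_1(x,s+x)=\lambda p_0(s)G(x)y_s(x)$ for $s>0$, and $p_1(x,t)=0$ for $x>t$. Therefore
$$\hat p(t)=\lambda\int_0^tp_0(s)G(t-s)y_s(t-s)\,ds,\qquad \int_0^TE_s\,ds\le\frac12\sum_i\beta_i\|b_i\|_2^2. \tag{3}$$
By (3) and Gronwall's inequality, $J$ is continuous in the controls for the $L^1$ norm. Thus $V$ does not change if only continuous controls are admitted.

For upper bounds we use $p_0G\le1$. Controls given by a formula on $[0,\infty)$ are restricted to $[0,l]$, and estimates of $y_s(x)$ are needed only for $x<l$.

Suppose that $0=t_0<\dots<t_n=T$ and $v_i=t_i-t_{i-1}\le h$. If $g\ge0$ is nonincreasing and $s+x\le T$, then
$$\sum_{s<t_i<s+x}v_i\,g(t_i-s)\ge\int_0^xg-h\,g(0),\qquad \sum_{t_i>s}v_i\le T-s+h. \tag{4}$$
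The first inequality is clear for indicators of intervals starting at $0$, and follows in general by superposition.

For $a>0$, set
$$\rho(x)=\frac2{a+x},\qquad R(x)=\int_0^x\rho=2\log(1+x/a).$$
If $b_i\ge1-e^{-v_i\rho}$ for all $i<n$, then (3) and (4) give
$$y_s(x)\le e^{2h/a}(1+x/a)^{-2},\qquad \hat p\le\lambda a\,e^{2h/a}. \tag{5}$$
Note also that $\|1-e^{-v\rho}\|_2^2\le4v^2/a$.

**Theorem 2.1.** *Let $\beta_i\ge0$, and let $\alpha>0$ solve $\sum_i\min\{\alpha,\alpha^3/\beta_i\}=T$, where $\alpha^3/0=\infty$. There are $c,C>0$, independent of $N$ and of the weights, such that*
$$c\min\{1,\alpha^2\}\le V\le C\min\{1,\alpha^2\}.$$
*For equal weights, $\alpha=\max\{T/N,(\beta T/N)^{1/3}\}$.*

**Proof.** Zero controls give $V\le(T+1)/2$. Next take $v_i=\min\{\alpha,\alpha^3/\beta_i\}$, $a=h=\alpha$ and $b_i=1-e^{-v_i\rho}$. Then $\hat p\le e^2\lambda\alpha$ by (5), and the control cost is at most $2\sum\beta_iv_i^2/\alpha\le2T\alpha^2$.

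For the lower bound, put $\gamma=\frac14\min\{\alpha,T,l\}$ and
$$\kappa(s)=\sum_{s<t_i<s+\gamma}\min\{1,\gamma^2/\beta_i\}.$$
Then $\int_0^T\kappa\le T/4$. For $0\le b\le1$ we have $b\le\min\{1,\gamma^2/\beta\}+\beta b^2/(4\gamma^2)$. Consequently, for $x\le\gamma$,
$$p_0(s)y_s(x)\ge1-\hat p(s)-\kappa(s)-E_s/(2\gamma^2).$$
Integrating over $x<\gamma$ and $s<T-\gamma$, and using (3), we obtain
$$\sqrt{2TJ}\ge\int_0^T\hat p\ge\lambda\gamma\,G(l/4)\Big(\frac T2-\sqrt{2TJ}-\frac J{2\gamma^2}\Big).$$
This is impossible if $J\le c\gamma^2$ with $c$ small enough. ∎

## 3. A Lower Bound for All Schedules

From now on, all weights are positive and $\beta_*=\min_i\beta_i$. Define
$$\varepsilon=\frac{T}{\sum_i\beta_i^{-1}},\qquad w_i=\frac{\varepsilon}{\beta_i},\qquad m=(2\lambda\varepsilon)^{1/3},\qquad a=\frac m\lambda,\qquad \Lambda=\log\frac1\varepsilon .$$
Thus $\sum w_i=T$ and $2\varepsilon=am^2$. We assume that $\varepsilon$ is small. The function
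$$\sigma=-\varepsilon\rho'=\tfrac12\varepsilon\rho^2=\lambda me^{-R}$$
satisfies
$$\int_x^\infty\sigma=\varepsilon\rho(x),\qquad\int_x^\infty\sigma R=\varepsilon\rho(x)(R(x)+2),\qquad\varepsilon\rho(0)=m^2. \tag{6}$$

We write $\tau=T-s$ for the time remaining after a failure at $s$. The schedule enters our bound only through
$$S(s)=\sum_{t_i>s}w_i\,\sigma(t_i-s),\qquad W(\tau)=\sum_{t_i>T-\tau}w_i .$$
By (6), every schedule satisfies $\int_0^TS\le Tm^2$. The repair rate enters the error term through
$$\Gamma=\int_0^T(1-G)\,\sigma\,(1+R)\,dx .$$
The substitution $x=a\xi$ and dominated convergence show that $\Gamma=o(m^2)$ as $\varepsilon\to0$. If $\mu$ is bounded near $0$, then $1-G(x)\le Cx$, and so $\Gamma=O(\varepsilon\Lambda^2)$.

The multipliers are measurable functions $\theta(s)\in[\frac12,1]$ and $u(s)\in[0,\sqrt\varepsilon]$. Put
$$\phi=u\log(\sqrt\varepsilon/u)\ge0,\qquad B=4m^2+\phi,$$
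with $\phi=0$ where $u=0$. Let $x_*$ be the largest $x\in[0,\tau]$ with $\theta\varepsilon\rho(x)\ge u$, or $0$ if there is none. Finally, set
$$D_s=\lambda m\int_0^{x_*}G\big(\sqrt{y_s}-\sqrt\theta\,e^{-R/2}\big)^2dx,\qquad \mathcal D=\frac12\int_0^T(\hat p-m)^2dt+\int_0^T\min\{D_s,m^2\}\,ds .$$

**Lemma 3.1.** *Every policy with $J\le2Tm^2$ satisfies*
$$\begin{aligned}J\ge{}&\int_0^T\Big[\theta(3-\log\theta)m^2-\frac{m^2}2-\theta^2S\Big]ds\\&+\int_0^T\Big[G(\tau)\phi-u\,(R(\tau)+4)-\frac{u^2}{2\varepsilon}W(\tau)\Big]ds+\mathcal D-\mathcal E,\end{aligned}\tag{7}$$
*where, with $C$ independent of the weights,*
$$\mathcal E=T\Gamma+C\varepsilon\Lambda^2+3\beta_*^{-1/2}\int_0^TB^{3/2}ds+2\sqrt T\,m\|B\|_2.$$

**Proof.** *Step 1: separation of the characteristics.* We use
$$\tfrac12\hat p^2=\tfrac12(\hat p-m)^2+m\hat p-\tfrac12m^2,\qquad \tfrac12\hat p(T)^2\ge\frac{\sqrt\varepsilon}\lambda\hat p(T)-\frac\varepsilon{2\lambda^2}.$$
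Together with (3) and $p_0\le1$, these give
$$J\ge\frac12\int_0^T(\hat p-m)^2dt+\int_0^Tp_0(s)\Phi_s\,ds-\frac{Tm^2}2-\frac\varepsilon{2\lambda^2}, \tag{8}$$
where
$$\Phi_s=E_s+\lambda m\int_0^\tau Gy_s\,dx+\sqrt\varepsilon\,G(\tau)y_s(\tau).$$

*Step 2: duality on one characteristic.* Fix $s$. For $s<t_i<T$, put $x_i=t_i-s$, and suppose first that all $b_i(x_i)<1$. Let $r_i=-\log(1-b_i(x_i))$ and $Y=-\log y_s\ge0$. Let $\tilde\Phi_s$ be $\Phi_s$ with $E_s$ replaced by $\frac12\sum\beta_ir_i^2$. The function
$$\pi(x)=u+\theta\int_{\min\{x,x_*\}}^{x_*}\sigma$$
is at most $\max\{u,\theta\varepsilon\rho(x)\}$. Hence
$$\sum_i\frac{\pi(x_i)^2}{2\beta_i}\le Q:=\theta^2S(s)+\frac{u^2}{2\varepsilon}W(\tau).$$
Young's inequality now yields
$$\frac12\sum_i\beta_ir_i^2\ge\sum_i\pi(x_i)r_i-Q=uY(\tau)+\theta\int_0^{x_*}\sigma Y\,dx-Q .$$

For positive $A_1,A_2,y$, the inequality $\log z\le z-1$ with $z=\sqrt{A_1y/A_2}$ gives
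$$A_1y-A_2\log y\ge A_2\big(1+\log(A_1/A_2)\big)+\big(\sqrt{A_1y}-\sqrt{A_2}\big)^2 .$$
Apply this with $(A_1,A_2)=(\lambda m,\theta\sigma(x))$, and with $(\sqrt\varepsilon,u)$ if $u>0$. Since $Y\ge0$ and $G\le1$, we find $\tilde\Phi_s\ge\Pi-Q$, where
$$\Pi=\int_0^{x_*}G\,\theta\sigma(1+R-\log\theta)\,dx+G(\tau)\phi+\min\{D_s,m^2\}.$$
By (6) and $\theta(3-\log\theta)\le3$, we have $0\le\Pi\le B$.

*Step 3: the nonconvexity.* Let $\delta=\sqrt{2B/\beta_*}$. We claim that, for arbitrary controls,
$$\Phi_s\ge\Pi-Q-2\delta B. \tag{9}$$
This is immediate if $E_s\ge B$ or $\delta\ge\frac12$. Otherwise every $b_i(x_i)$ is less than $\delta$, so $r_i\le b_i(x_i)/(1-\delta)$. Then $\Phi_s\ge(1-2\delta)\tilde\Phi_s\ge(1-2\delta)(\Pi-Q)$, which proves (9).

The right side of (9) is at most $B$, and $p_0=1-\hat p$. Therefore
$$p_0(s)\Phi_s\ge\Pi-Q-3\beta_*^{-1/2}B^{3/2}-\hat p(s)B. \tag{10}$$

*Step 4: integration.* The definition of $x_*$ gives $\theta\varepsilon\rho(x_*)\le u+\varepsilon\rho(\tau)$. By (6) and $\theta(1-\log\theta)\le1$, the integral in $\Pi$ is therefore at least
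$$\theta(3-\log\theta)m^2-\big(u+\varepsilon\rho(\tau)\big)\big(R(\tau)+4\big)-\Gamma .$$
Moreover, $\int_0^T\varepsilon\rho\,(R+4)\,d\tau=O(\varepsilon\Lambda^2)$ and $\|\hat p\|_2\le\sqrt{2J}\le2\sqrt T\,m$. Substituting (10) into (8) gives (7). ∎

Write $\mathcal E_0$ for the value of $\mathcal E$ when $u=0$, and define the excess cost
$$Z=J-\tfrac32Tm^2+\mathcal E_0 .$$
Taking $\theta=1$ and $u=0$ in (7), we obtain
$$Z\ge\mathcal D+\Big(Tm^2-\int_0^TS\Big)\ge0. \tag{11}$$
Varying $\theta$ shows that a small excess forces the impulses to spread out.

**Lemma 3.2.** *If $J\le2Tm^2$, $0<\kappa\le\frac12$ and $0<\tau\le T-a/\kappa$, then*
$$\tau-2\kappa T-\frac{2Z}{\kappa m^2}\le W(\tau)\le(1+4\kappa)\Big(\tau+\frac a\kappa\Big)+\frac{2Z}{\kappa m^2}.$$

**Proof.** In (7), take $u=0$, with $\theta=1-\kappa$ on an interval $I$ and $\theta=1$ elsewhere. On $I$ we have $\theta(3-\log\theta)\ge3-\kappa(2+\kappa)$. Hence $\kappa(2-\kappa)\int_IS\le\kappa(2+\kappa)m^2|I|+Z$, and so
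$$\int_IS\le(1+2\kappa)m^2|I|+Z/\kappa. \tag{12}$$
For $I=(T-\tau-a/\kappa,\,T)$, the left side is at least $W(\tau)\int_0^{a/\kappa}\sigma=m^2W(\tau)/(1+\kappa)$. This gives the upper bound.

For the lower bound, (11) gives $Tm^2-Z\le\int_0^{T-\tau}S+m^2W(\tau)$. Now apply (12) to $I=(0,T-\tau)$. ∎

## 4. Sharp Asymptotics of the Optimal Cost

Call $t_i=w_1+\dots+w_i$ the *regular schedule*, and let $V_{\rm reg}$ be the infimum of $J$ for these times. For equal weights, $\varepsilon=\beta T/N$ and $t_i=iT/N$.

Put $\eta=m/\sqrt{\beta_*}$. The largest gap $h$ of the regular schedule satisfies $2h/a=\eta^2$. For equal weights, $\eta^6=4\lambda^2T^2/(\beta N^2)$.

**Theorem 4.1.** *Along any sequence of weight vectors with $\varepsilon\to0$ and $\eta\to0$,*
$$V\sim V_{\rm reg}\sim\tfrac32T(2\lambda\varepsilon)^{2/3}.$$
*Any policies with $J\sim V$ satisfy $W(\tau)\to\tau$ for each $\tau\in(0,T)$ and, with $p_1=0$ for $x>l$,*
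$$\int_0^T\!\!\int_0^\infty\Big|p_1(a\xi,t)-\frac\lambda{(1+\xi)^2}\Big|\,d\xi\,dt\to0. \tag{13}$$

**Proof.** We have $\mathcal E_0=o(m^2)+O(\eta m^2)=o(m^2)$. So (11) gives $V\ge(\frac32-o(1))Tm^2$.

For the upper bound, use the regular schedule and fix $M\ge1$. Take $b_i=1-e^{-w_i\rho}$ if $t_i\le T-\sqrt a$, and $b_i=1-e^{-Mw_i\rho}$ otherwise. By (5), $\hat p\le me^{\eta^2}$. The control cost is at most $m^2(T+M^2(\sqrt a+h))$. Using (4) for $\tau\le\sqrt a$ and (5) for larger $\tau$, we get
$$\hat p(T)\le me^{M\eta^2}\Big(\frac1{2M-1}+\sqrt a\Big).$$
Thus $\limsup V_{\rm reg}/m^2\le\frac32T+\frac12(2M-1)^{-2}$, and we let $M\to\infty$.

If $J\sim V$, then $Z=o(m^2)$, and Lemma 3.2 gives $W(\tau)\to\tau$. By (11), $\mathcal D=o(m^2)$. It follows that $\hat p/m\to1$ in $L^2(0,T)$ and that
$$\frac{D_s}{m^2}=\int_0^{\tau/a}G(a\xi)\Big(\sqrt{y_s(a\xi)}-\frac1{1+\xi}\Big)^2d\xi\to0$$
in measure with respect to $s$. Since $p_1(a\xi,s+a\xi)=\lambda p_0(s)G(a\xi)y_s(a\xi)$, the convergence (13) holds on every bounded range of $\xi$. The total masses also converge, because $a^{-1}\int_0^T\hat p\to\lambda T$. This proves (13). ∎

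The second term of the cost comes from the terminal penalty. It is governed by
$$H(\tau)=\log\frac\tau{\sqrt\varepsilon}-R(\tau)=\min\Big\{\log\frac\tau{\varepsilon^{1/2}},\ \log\frac{\varepsilon^{1/6}}\tau\Big\}+O(1),$$
where the error is uniform in $\tau>0$. As a function of $\log\tau$, this is a tent of height $\Lambda/6$ with its peak near $\tau=a$. Hence, if $c=O(\log\Lambda)$ and $\log(\tau_0/a)=O(\log\Lambda)$, each of the integrals
$$\frac12\int_0^{\tau_0}(H+c)_+^2\frac{d\tau}\tau,\qquad\frac12\int_{\tau_0}^\infty(H+c)_+^2\frac{d\tau}\tau\qquad\text{equals}\qquad\frac{\Lambda^3}{1296}+O(\Lambda^2\log\Lambda). \tag{14}$$
The regular schedule pays for both halves of the tent. A burst of impulses just before $T$ avoids the left half, and no schedule avoids the right half.

**Theorem 4.2.** *Suppose that $\mu$ is bounded near $0$, and fix $\beta_0>0$. As $\varepsilon\to0$, uniformly over all $N$ and all weights $\beta_i\ge\beta_0$,*
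$$V=\frac32T(2\lambda\varepsilon)^{2/3}+\frac{\varepsilon\Lambda^3}{1296}+O(\varepsilon\Lambda^2\log\Lambda),$$
$$V_{\rm reg}=\frac32T(2\lambda\varepsilon)^{2/3}+\frac{\varepsilon\Lambda^3}{648}+O(\varepsilon\Lambda^2\log\Lambda).$$

**Proof.** Constants may now depend on $\beta_0$. In particular, $w_i\le C\varepsilon$.

*Step 1: two policies.* Put $k=(H+2\log\Lambda)_+$. This function is supported in $[\sqrt\varepsilon/\Lambda^2,\,C\Lambda^2\varepsilon^{1/6}]$. It satisfies $k\le\Lambda$ and $k(\tau)/\tau\le\Lambda^2/\sqrt\varepsilon$.

For the regular policy, let $n=N$ and $\tau_1=0$. For the burst policy, let $\tau_1=a$, and let $n$ be the largest index with $\sum_{i>n}w_i\ge a$. This sum is then at most $2a$.

In both cases, set $v_i=\gamma w_i$ for $i\le n$, where $\gamma=T/\sum_{i\le n}w_i=1+O(a)$. For $i<n$, take $t_i=v_1+\dots+v_i$ and
$$b_i(x)=1-\exp\big(-v_i\,g(x,T-t_i+x)\big),\qquad g(x,\tau)=\max\Big\{\rho(x),\frac{k(\tau)}{\max\{\tau,\tau_1\}}\Big\}.$$
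Set $b_n=0$. This does not affect the first estimate in (4), which never uses the mesh point $T$.

In the regular policy, $t_N=T$. In the burst policy, place $t_n<\dots<t_N$ in $(\max\{t_{n-1},T-\varepsilon\},T)$, and take $b_i=1-e^{-\Lambda w_i\rho}$ for $i>n$. All these controls are continuous.

*Step 2: their cost.* By (5), the running cost is at most $\frac12Tm^2+O(\varepsilon)$. The burst costs at most $2am^2\Lambda^2=4\varepsilon\Lambda^2$. Since $\beta_iv_i=\gamma\varepsilon$, the second estimate in (4) bounds the cost of the other controls by
$$\gamma Tm^2+\frac{\gamma\varepsilon}2\int_0^T\frac{k(\tau)^2(\tau+C\varepsilon)}{\max\{\tau,\tau_1\}^2}\,d\tau\le Tm^2+\frac\varepsilon2\int_{\tau_1}^\infty k^2\frac{d\tau}\tau+O(\varepsilon\Lambda^2).$$

For the terminal cost, let $\tau\ge\tau_1$ and apply (4) to $g(\cdot,\tau)$. The mesh error is $O(\sqrt\varepsilon\Lambda^2)$, hence at most $1$. Split the integral at $\tau/\Lambda$ and use $R(\tau/\Lambda)\ge R(\tau)-2\log\Lambda$. This gives
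$$-\log y_{T-\tau}(\tau)\ge R(\tau/\Lambda)+(1-1/\Lambda)k(\tau)-1\ge\log(\tau/\sqrt\varepsilon)-2 .$$
For $\varepsilon\le\tau<a$, the burst gives $y_{T-\tau}(\tau)\le e^{-\Lambda}=\varepsilon$, because $\rho\ge1/a$ on $[0,a]$.

In both cases, $\hat p(T)=O(\sqrt\varepsilon\Lambda)$, so the terminal cost is $O(\varepsilon\Lambda^2)$. The two upper bounds now follow from (14).

*Step 3: the lower bounds.* By Step 2, it suffices to consider policies with $J\le\frac32Tm^2+\varepsilon\Lambda^3$. Since $\mathcal E_0=O(\varepsilon\Lambda^2)$, they have $Z\le Cam^2\Lambda^3$. Lemma 3.2 with $\kappa=1/\Lambda$ then gives
$$W(\tau)\le(1+C/\Lambda)\,\tau\qquad\text{for }\tau_0\le\tau\le T/2, \tag{15}$$
with $\tau_0=a\Lambda^5$. For the regular schedule, (4) gives (15) with $\tau_0=\sqrt\varepsilon$.

Apply Lemma 3.1 with $\theta=1$ and
$$u=\frac{\varepsilon H_+(\tau)}\tau\,\mathbf 1_{\{\tau\ge\tau_0\}}.$$
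Then $u\le\sqrt\varepsilon$, and $u$ is supported in $\sqrt\varepsilon\le\tau\le C\varepsilon^{1/6}$. Where $u>0$, we have
$$\phi-uR=u(H-\log H),\qquad \phi\le C\varepsilon\Lambda^2/\tau .$$
It follows that $\int B^{3/2}=O(\varepsilon)$ and $\|B\|_2=O(m^2)$. Hence $\mathcal E=O(\varepsilon\Lambda^2)$.

The first integral in (7) is at least $\frac32Tm^2$. By (15) and $1-G(\tau)\le C\tau$, the second integrand, where $u>0$, is at least
$$\frac\varepsilon\tau\Big(H^2-H\log H-4H-\frac{1+C/\Lambda}2H^2\Big)-C\varepsilon\Lambda^2\ge\frac\varepsilon\tau\Big(\frac{H^2}2-C\Lambda\log\Lambda\Big)-C\varepsilon\Lambda^2 .$$
Therefore
$$J\ge\frac32Tm^2+\frac\varepsilon2\int_{\tau_0}^\infty H_+^2\frac{d\tau}\tau-C\varepsilon\Lambda^2\log\Lambda .$$
For the regular schedule, this integral covers the whole tent, since $H<0$ for $\tau\le\sqrt\varepsilon$. Both lower bounds follow from (14). ∎

## 5. Failure of Equal Spacing for Small Weights

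When $\eta$ does not tend to zero, complete replacement can compete with gradual replacement. In the following example, a schedule that uses each on a separate part of $[0,T]$ beats every equally spaced policy.

**Theorem 5.1.** *Let $\beta_i=\beta=(8\lambda T/N)^2$, and let $N\to\infty$ through multiples of $4$. Then*
$$\limsup\frac V{\beta T}<0.454,\qquad\liminf\frac{V_{\rm reg}}{\beta T}>0.462 .$$

Here $\eta=4^{-1/3}$ and $\frac32Tm^2=0.595\ldots\,\beta T$. Thus the hypothesis $\eta\to0$ in Theorem 4.1 cannot be weakened to boundedness of $\eta$.

**Proof.** Put $h=T/N$, so that $\lambda h=\sqrt\beta/8$.

*Step 1: a two-phase policy.* On $(0,2T/3]$, use $N/4$ impulses with spacing $h_1=8h/3$ and $b_i=\mathbf 1_{[0,h_1]}$. Each removes all failed mass. The cost per unit time is at most
$$\frac{\lambda^2h_1^2}6+\frac\beta2=\frac{14}{27}\beta .$$

On $(2T/3,T]$, use $3N/4$ impulses with spacing $h_2=4h/9$, and set $b_i(x)=2/(j+9)$ for $(j-1)h_2<x\le jh_2$, $j\ge1$. The fraction surviving $j$ impulses is $72/((j+8)(j+9))$, and these fractions sum to $8$ over $j\ge1$. Hence $\hat p\le\lambda(\omega+8h_2)$ at time $\omega$ after an impulse. The cost per unit time is at most
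$$\frac{\lambda^2h_2^2}2\Big(64+8+\frac13\Big)+2\beta\sum_{j\ge10}j^{-2}\le\Big(\frac{217}{1944}+\frac4{19}\Big)\beta .$$

Finally, move the last impulse to $T-h^2$ and take $b_N=\mathbf 1_{[0,\sqrt h]}$. This costs $o(\beta)$ and leaves $\hat p(T)=O(h^{3/2})$. Altogether,
$$\limsup\frac V{\beta T}\le\frac23\cdot\frac{14}{27}+\frac13\Big(\frac{217}{1944}+\frac4{19}\Big)=0.4530\ldots$$

*Step 2: an elementary inequality.* Let $\zeta=1-1/\sqrt2$ and $F(z)=4z-2z^2$, so that $F(\zeta)=1$. We claim that
$$(1-r^2)^2+r^2z^2\ge F(z)-F(rz)\qquad(0\le r\le1,\ 0\le z\le\zeta). \tag{16}$$
The difference of the two sides is
$$\Psi=(1-r^2)^2+z^2(2-r^2)-4z(1-r).$$
For $r\ge0.6$, we have
$$(1+r)^2(2-r^2)-4=(1-r)(r^3+3r^2+2r-2)\ge0,$$
so $\Psi\ge0$ by the arithmetic-geometric mean inequality.

For $r\le0.6$, we have $\partial_z\Psi\le4\zeta-1.6<0$, and it suffices to take $z=\zeta$. There $\Psi=r\,[4\zeta-(2+\zeta^2)r+r^3]$. The bracket decreases on $[0,0.6]$ and exceeds $0.13$ at $r=0.6$. This proves (16).

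*Step 3: equally spaced policies.* Let $t_i=ih$. We may assume $J\le\beta T$, so that $\int_0^T\hat p\to0$. Fix an integer $M\ge16$ and a failure time $s<T-(M+1)h$.

Let $\omega(s)$ be the wait until the next impulse, and let $c_1,c_2,\dots$ be the successive control values that the device meets. Put $z_j=\zeta\prod_{i\le j}\sqrt{1-c_i}$, with $z_0=\zeta$. By (16),
$$\Sigma:=\sum_{j=1}^M(c_j^2+z_j^2)\ge F(\zeta)-F(z_M)\ge1-4z_M .$$
Also $\Sigma\ge Mz_M^2$. Hence $\Sigma\ge1-4M^{-1/2}$.

Now use $\frac12\hat p^2\ge q\hat p-\frac12q^2$ with $q=4\zeta^2\sqrt\beta$, for which $\lambda qh=\beta\zeta^2/2$. Discarding the terminal cost, we obtain from (3)
$$J\ge G((M+1)h)\int_0^{T-(M+1)h}p_0(s)\Big[\lambda q\,\omega(s)+\frac\beta2\big(1-4M^{-1/2}\big)\Big]ds-8\zeta^4\beta T .$$
The bracket is $O(\beta)$, and the mean of $\omega$ over a period is $h/2$. Letting $N\to\infty$ and then $M\to\infty$ gives
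$$\liminf\frac{V_{\rm reg}}{\beta T}\ge\frac12+\frac{\zeta^2}4-8\zeta^4=0.4625\ldots$$
∎

## 6. Conclusion

For a system starting in its good state, we have found the order of the optimal impulse control cost for all weights. For a fixed positive weight, the cost decays like $N^{-2/3}$ with an explicit constant. This constant is attained by equally spaced impulses and, away from the final time, by the profile $b_i(x)\approx2T/(N(a+x))$, which favors the most recent failures.

If the repair rate is bounded near zero, optimizing the times halves the second term and can do no better. That term has a small coefficient, so its interest is mainly theoretical. When $\beta$ is of order $N^{-2}$, the choice of times can matter already at leading order. The exact constant in that regime, and the effect of an initial failed population, are not determined here.

## References

[1] D. O. Adu and W. Hu, Bilinear controllability of a simple reparable system, arXiv:2407.05009, 2024.

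[2] D. O. Adu and W. Hu, Well-posedness and bilinear controllability of a repairable system with degraded state, arXiv:2407.05014, 2024.

[3] N. Boardman, W. Hu and R. Mishra, Optimal maintenance design for a simple reparable system, Proc. 58th IEEE Conference on Decision and Control, 3098–3103, 2019.

[4] W. K. Chung, A reparable multi-state device with arbitrarily distributed repair times, Microelectron. Reliab. 21, 255–256, 1981.

[5] W. Hu, Differentiability and compactness of the $C_0$-semigroup generated by the reparable system with finite repair time, J. Math. Anal. Appl. 433, 1614–1625, 2016.

[6] W. Hu and S. Z. Khong, Optimal control design for a reparable multi-state system, Proc. American Control Conference, 2017.

[7] W. Hu, R. Lai, H. Xu and C. Zheng, Optimal impulse control of a simple reparable system in a nonreflexive Banach space, arXiv:1703.09392, 2017.

[8] W. Hu and J. Liu, Optimal bilinear control of a reparable multi-state system, Int. J. Control 95, 851–866, 2022.

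[9] W. Hu, H. Xu, J. Yu and G. Zhu, Exponential stability of a reparable multi-state device, J. Syst. Sci. Complex. 20, 437–443, 2007.

[10] H. Kwakernaak and R. Sivan, The maximally achievable accuracy of linear optimal regulators and linear optimal filters, IEEE Trans. Automat. Control 17, 79–86, 1972.

[11] G. F. Webb, *Theory of Nonlinear Age-Dependent Population Dynamics*, Marcel Dekker, 1985.

[12] H. Xu, J. Yu and G. Zhu, Asymptotic property of a reparable multi-state device, Quart. Appl. Math. 63, 779–789, 2005.
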